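\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathrm i}
\newcommand{\Fr}{\mathrm F}
\newcommand{\OO}{\mathrm O}

\begin{document}

\title[Coherence reduction by Haar-butterfly matrices]{Coherence reduction of optimal order by Haar-butterfly matrices and fixed rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

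\begin{abstract}
A Haar-butterfly matrix $B$ of size $N=2^n$ is built from $\log_2N$ random angles. We show that this much randomness suffices for coherence reduction. There is a fixed orthogonal matrix $F$, which can be applied in $O(N\log^2N)$ operations, such that $FBA$ has expected coherence $O(M\log N/N)$ for every $N\times M$ matrix $A$ of rank $M$. Two butterflies, each followed by a fixed matrix of this cost, attain the order $(M+\log N)/N$ of Haar measure on $\OO(N)$ for all $M$, which one butterfly cannot do. The angles may be replaced by coin flips, and the first bound then uses the fewest possible random bits up to an additive $O(\log\log N)$. The fixed matrices are not explicit, and the first bound fails if $F$ is the discrete cosine transform. The proofs rest on a concentration inequality that holds on all orbits of a compact group at once, after one random rotation. For every closed subgroup of $\OO(N)$, it determines from the character, up to a constant factor, how well the group followed by a fixed rotation can reduce the coherence of a single vector.
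\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the amount of randomness that is needed to put a tall matrix into a generic state. Sampling rows is a reliable way to compress a least-squares problem when no row is much more influential than the others, that is, when the matrix has small \emph{coherence}. Solvers such as Blendenpik \cite{AMT} enforce this by first applying a random orthogonal matrix $\Omega$. A Haar matrix on $\OO(N)$ does this best, but it is dense.

Trogdon \cite{Trogdon} examined the random butterfly matrices of Parker \cite{Parker} as a substitute. The simplest of them, the Haar-butterfly matrices, follow Haar measure on a subgroup of $\OO(N)$ of dimension only $\log_2N$. He showed that their traces have variance $N$ and obey no central limit theorem. He then composed them with the discrete cosine transform (DCT) and measured the resulting coherence, with mixed results. Two questions were left open: how to understand the gap between butterflies and random signs in these experiments, and whether spectral properties are linked to numerical performance at all. Subsequent work has concentrated on growth factors \cite{PMT}.

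We answer the worst-case form of both questions. With the DCT, Haar-butterfly matrices miss the optimal coherence by a power of $N$. With a suitable fixed matrix in place of the DCT, one butterfly has the optimal order for boundedly many columns, and two have it for any number of columns. The link with the spectrum is a formula valid for every compact group. For abelian groups it shows that trace variance $N$ is a sufficient condition, whether or not a central limit theorem holds. The difficulty in all of these statements is that the input may depend on the fixed matrix.

The standard fast method applies $N$ random signs and then a trigonometric transform \cite{AC}. For $M$ columns it gives coherence $O(M\log N/N)$ \cite{AMT}, and in fact $O((M+\log N)/N)$ \cite{Tropp}. Recent variants \cite{Chiclana,MG} also use at least $N$ random bits. Explicit pseudorandom constructions bring the number of bits within powers of $\log\log N$ of $\log N$ \cite{KMN,GKM}. A sampling argument in the style of \cite{Newman} reaches $O(\log N)$ bits, but it stores a table of sign patterns of nearly quadratic size or more (see Proposition~\ref{p:bits}). The closest result we know is the restricted isometry theorem of Krahmer, Mendelson and Rauhut for random Gabor frames \cite{KMR}. It implies that a random cyclic shift, followed by fixed signs and a Fourier transform, gives expected coherence $O(M\log^4N/N)$. That transform is faster than ours by a factor $\log N$, but the bound is not of optimal order for any $M$. Our concentration inequality is a relative of Milman's form of Dvoretzky's theorem \cite{Milman} and of its global version \cite{MS}, in which the rotations are independent and do not form a group.

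The rest of this section contains definitions, the main results and the tools we quote. Section~\ref{s:orbit} treats general groups. Section~\ref{s:limits} shows what butterflies cannot do. Section~\ref{s:fast} constructs an auxiliary class of fast matrices, and Section~\ref{s:main} uses it to prove the positive results for butterflies.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm and for cardinality. For matrices, $\|\cdot\|$ is the operator norm and $\langle X,T\rangle=\tr X^TT$, with norm $\|\cdot\|_\Fr$. The vector $\theta$ is uniform on the unit sphere $S^{N-1}$. The letters $c,C$ denote positive absolute constants whose values may change. Whenever butterflies appear, $N=2^n$ with $n\ge1$.
\end{notation}

\subsection{Butterfly matrices and coherence}

If $A\in\R^{N\times M}$ has rank $M$ and $P_A$ is the orthogonal projection onto its range, then
\[
\coh(A)=\max_j|P_Ae_j|^2 .
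\]
For a unit vector this is $\|x\|_\infty^2$. Coherence increases with the range and is subadditive over orthogonal sums of ranges. Averaging over a uniformly random range shows that every random orthogonal $\Omega$ satisfies
\begin{equation}\label{e:minimax}
\sup_A\E\coh(\Omega A)\ \ge\ \max\bigl(M/N,\ \E\|\theta\|_\infty^2\bigr)\ \ge\ c\,\frac{M+\log N}{N}.
\end{equation}

Let $R(\phi)=\left[\begin{smallmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{smallmatrix}\right]$. A \emph{Haar-butterfly matrix} is $R(\phi_1)\otimes\dots\otimes R(\phi_n)$ with independent uniform angles. For $a\in\{0,1\}^n$ let $B_a$ be the matrix with angles $\phi_j=a_j\pi/2$. We call $B_a$, with $a$ uniform, a \emph{coin-flip butterfly}. All of these matrices have the orthonormal eigenvectors
\[
u_k=N^{-1/2}\bigotimes_{j=1}^n\bigl(1,(-1)^{k_j}\I\bigr)^T,\qquad k\in\{0,1\}^n .
\]
We have $B_au_k=\chi_k(a)u_k$ with $\chi_k(a)=\I^{a_1+\dots+a_n}(-1)^{k\cdot a}$, and so
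\begin{equation}\label{e:char}
\frac1N\sum_a\chi_k(a)\overline{\chi_{k'}(a)}=\delta_{kk'} .
\end{equation}

\begin{definition}
A random orthogonal matrix $B$ is \emph{invariant} if $\{\pm B_aB\}$ has the same law as $\{\pm B\}$ for every $a$.
\end{definition}

\begin{example}
Haar-butterflies and coin-flip butterflies are invariant. So are the non-simple butterflies $(R(\phi)\otimes I)(A_1\oplus A_2)$ of \cite{Trogdon}. Indeed, left multiplication by $R(\psi)\otimes B'$ turns such a matrix into $(R(\phi+\psi)\otimes I)(B'A_1\oplus B'A_2)$, and induction applies.
\end{example}

\subsection{Haar measure and multiplicities}

Let $G$ be a closed subgroup of $\OO(N)$, for any $N\ge2$, and let $g$ follow Haar measure on $G$. Suppose that $\C^N$ contains $m_\alpha$ copies of the irreducible representation $\alpha$ of $G$, of dimension $d_\alpha$. Set
\[
\kappa(G)=\max_\alpha\, m_\alpha/d_\alpha .
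\]
By Schur orthogonality, this is the norm on $L^2(G)$ of convolution with the character $\tr g$.

\begin{example}
If $G$ is abelian then $\sum m_\alpha=N$ and $\E(\tr g)^2=\sum m_\alpha^2$. Hence $\kappa(G)=1$ if and only if $\E(\tr g)^2=N$. This is the identity found in \cite{Trogdon} for Haar-butterflies. By \eqref{e:char}, the finite group $\{\pm B_a\}$ also has $\kappa=1$.
\end{example}

\subsection{Main results}

\begin{theorem}\label{t:main}
For each $N=2^n$ there is $F\in\OO(N)$, which can be applied to a vector in $CN\log^2N$ operations, such that the following holds for every invariant $B$.
\begin{enumerate}
\item[(a)] For every $M$ and every $A\in\R^{N\times M}$ of rank $M$,
\[
\E\coh(FBA)\le C\,\frac{M\log N}{N}.
\]
\item[(b)] Let $B'$ be an independent copy of $B$. There is $F'\in\OO(N)$, of the same cost and depending only on $F$ and the law of $B$, such that for all such $M$ and $A$,
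\[
\E\coh(FBF'B'A)\le C\,\frac{M+\log N}{N}.
\]
\end{enumerate}
\end{theorem}

By \eqref{e:minimax}, (b) is of optimal order, and so is (a) when $M$ is bounded. A single Haar-butterfly cannot give (b), by Proposition~\ref{p:one}. With coin flips, (a) uses exactly $\log_2N$ random bits, while $\log_2N-\log_2\log N-C$ are necessary by Proposition~\ref{p:bits}.

\begin{theorem}\label{t:group}
Let $G$ be a closed subgroup of $\OO(N)$, let $\kappa=\kappa(G)$, and let $Q$ be a Haar matrix on $\OO(N)$.
\begin{enumerate}
\item[(a)] Fix a $1$-Lipschitz function $\varphi$ on $S^{N-1}$. With probability at least $1-N^{-2}$,
\[
\sup_{|x|=1}\E_g\bigl|\varphi(Qgx)-\E\varphi(\theta)\bigr|^2\le C\,\frac{(1+\kappa)\log N}{N}.
\]
\item[(b)] We have
\[
c\,\frac{\kappa+\log N}{N}\ \le\ \min_{F\in\OO(N)}\ \max_{|x|=1}\ \E_g\coh(Fgx)\ \le\ C\,\frac{\kappa+\log N}{N},
\]
and $F=Q$ satisfies the upper bound with probability at least $1-N^{-2}$.
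\end{enumerate}
\end{theorem}

Thus a group followed by a fixed rotation can flatten vectors as well as $\OO(N)$, up to a constant, exactly when $\kappa=O(\log N)$. Part (a) is sharp for Haar-butterflies: for $\varphi(y)=y_1$ the supremum equals $\max_k|e_1^TQu_k|^2$, which is of order $\log N/N$.

\begin{remark}
The matrices $F$ and $F'$ come from a probabilistic argument, and the constants in Theorem~\ref{t:main} are very large. We do not propose these particular matrices for practical use.
\end{remark}

\subsection{Tools from high-dimensional probability}

A $1$-Lipschitz function on $S^{N-1}$, or on $\mathrm{SO}(N)$ with the Frobenius distance, deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2}$. The same bound holds for the probability of lying farther than $t$ from a set of measure at least $1/2$ \cite[Chapter 5]{Meckes}. In particular, a Haar matrix $Q$ on $\OO(N)$ satisfies
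\begin{equation}\label{e:haar}
\bigl(\E|\langle Q,T\rangle|^p\bigr)^{1/p}\le C\sqrt{p/N}\,\|T\|_\Fr,\qquad p\ge1 .
\end{equation}
The unit ball of a real normed space of dimension $d$ has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points. For $\epsilon=1/2$, the ball lies in twice the convex hull of the net. We also use three deeper results.

\begin{theorem}[{\cite[Theorem 2.4.1]{Talagrand}}]\label{t:mm}
Let $\mathcal T$ be a bounded subset of a Euclidean space, with Gaussian width $w=\E\sup_{t\in\mathcal T}\langle\gamma,t\rangle$ for a standard Gaussian vector $\gamma$. There are subsets $\mathcal T_l\subset\mathcal T$ with $|\mathcal T_l|\le2^{2^l}$ and maps $\pi_l:\mathcal T\to\mathcal T_l$ such that $\sum_{l\ge0}2^{l/2}|t-\pi_lt|\le Cw$ for all $t\in\mathcal T$.
\end{theorem}

\begin{theorem}[{\cite[Corollary 1.5]{MSS}}]\label{t:mss}
If finitely many complex vectors satisfy $\sum v_av_a^*\preceq I$ and $|v_a|^2\le1/n$, they can be divided into $n$ classes, on each of which $\sum v_av_a^*\preceq(4/n)I$.
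\end{theorem}

The cited statement assumes $\sum v_av_a^*=I$, which is arranged by adding short vectors.

\begin{theorem}[{\cite{RV}, \cite[Lemma 12.36]{FR}}]\label{t:rv}
Let $\xi_1,\dots,\xi_N\in\R^{2N}$ have entries bounded by $\mu$ in absolute value, let $\varepsilon_i$ be independent uniform signs, and let $s\le N$. Then
\[
\E\max_{|S|\le s}\Bigl\|\Bigl(\sum\varepsilon_i\xi_i\xi_i^T\Bigr)_{SS}\Bigr\|\le C\mu\sqrt s\,\log^2N\,\Bigl\|\sum\xi_i\xi_i^T\Bigr\|^{1/2}.
\]
\end{theorem}

\section{Haar measure on a subgroup}\label{s:orbit}

For $x\in\R^N$ put
\[
\Sigma_x=\E_g\,(gx)(gx)^T,\qquad\Lambda(x)=\|\Sigma_x\|^{1/2}.
\]
The matrix $\Sigma_x$ commutes with $G$ and has trace $|x|^2$. The function $\Lambda$ is a norm, and $\Lambda(x)\le|x|$. If $T$ commutes with $G$ then $\Sigma_{Tx}=T\Sigma_xT^T$.

An average over the orbit of $x$ depends on $Q$ with Lipschitz constant $\Lambda(x)$. Vectors with large $\Lambda$ therefore concentrate poorly, but their dominant parts are few. A general vector has parts on about $\log N$ scales, and the triangle inequality over these scales loses too much. We instead reveal $Q$ one scale at a time and correct it slightly at each step. The squared costs of the corrections add.

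\begin{proposition}\label{p:key}
Let $f\ge0$ be continuous on $S^{N-1}$, let $1/N\le\epsilon\le1/2$, and set $K=\kappa\log(2/\epsilon)+\log N$. With probability at least $1-N^{-2}$, a Haar matrix $Q$ has the following property. For every unit vector $x$ there are a unit vector $y$ and a matrix $\tilde Q\in\OO(N)$ such that
\[
|x-y|\le\epsilon,\qquad \E_gf(\tilde Qgy)\le N\,\E f(\theta),\qquad \E_g|(Q-\tilde Q)gy|^2\le CK/N .
\]
\end{proposition}

For $N<16$, take $y=x$ and choose $\tilde Q$ by averaging. We assume $N\ge16$ in the next two subsections and set $s=\lfloor\log_2N\rfloor$.

\subsection{A net adapted to the group}

Put $\eta=\epsilon^2/128$.

\begin{lemma}\label{l:sub}
For each integer $r\ge0$ there is a family $\mathcal W_r$ of at most $e^{CKr}$ $G$-invariant subspaces of $\R^N$, each of dimension at most $r$, with the following property. Every $z$ whose orbit spans a space of dimension at most $r$ lies within $\eta|z|$ of a member of $\mathcal W_r$.
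\end{lemma}

\begin{proof}
Write a unit vector $z$ of this kind as a family of matrices $Z_\alpha\in\C^{d_\alpha\times m_\alpha}$, on which $G$ acts from the left. With $r_\alpha=\rank Z_\alpha$, its orbit spans a space of dimension $\sum d_\alpha r_\alpha\le r$. There are at most $(N+1)^r$ choices of $(r_\alpha)$. For each, factor $Z_\alpha=X_\alpha Y_\alpha$ with $Y_\alpha\in\C^{r_\alpha\times m_\alpha}$, $\max\|Y_\alpha\|\le1$ and $\sum\|X_\alpha\|_\Fr^2\le1$. These two conditions define unit balls of total real dimension $2\sum r_\alpha(d_\alpha+m_\alpha)\le2r(1+\kappa)$. Hence the unit vectors in question contain an $\eta$-net with at most $(N+1)^r(C/\eta)^{2r(1+\kappa)}\le e^{CKr}$ points. Take the spans of their orbits.
\end{proof}

A \emph{flag} is specified by integers $r_1,\dots,r_{s-1}\ge0$ with $\sum_{l<s}2^{-l}r_l\le1$ and by subspaces $W_l\in\mathcal W_{r_l}$. We set
\[
V_0=0,\qquad V_i=W_1+\dots+W_i\quad(0<i<s),\qquad V_s=\R^N,\qquad r_s=N,
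\]
and let $E_i$ be the projection onto $V_i\cap V_{i-1}^\perp$. Note that $\dim V_{s-1}\le2^{s-1}\le N/2$. Fix, once and for all, an orthonormal basis of every subspace that occurs as the range of some $E_i$. Call $z$ a \emph{grid vector} of the flag if its coordinates in these bases are multiples of $N^{-2}$, if $3/4\le|z|\le5/4$, and if
\begin{equation}\label{e:grid}
\Sigma_z\preceq36\sum_{i=1}^s2^{-i}E_i .
\end{equation}

\begin{lemma}\label{l:net}
Every unit vector $x$ is within $\epsilon/2$ of a grid vector of some flag.
\end{lemma}

\begin{proof}
For $l<s$ let $P_l$ be the spectral projection of $\Sigma_x$ for $(2^{-l},2^{1-l}]$, and let $r_l$ be its rank. Let $P_s$ be the spectral projection for $[0,2^{1-s}]$, and put $x_l=P_lx$. For $l<s$ we have $|x_l|^2=\tr(P_l\Sigma_x)\ge2^{-l}r_l$. Choosing $W_l\in\mathcal W_{r_l}$ within $\eta|x_l|$ of $x_l$ therefore defines a flag. Put
\[
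z_0=\sum_lP_{V_l}x_l,\qquad \delta_l=x_l-P_{V_l}x_l .
\]
Then $\delta_s=0$, $|\delta_l|\le\eta|x_l|$ and $\Lambda(\delta_l)^2\le2^{1-l}$. For $l<i$, the projection $P$ onto the span of the orbit of $\delta_l$ has rank at most $r_l$. Hence
\[
|\langle\delta_l,\delta_i\rangle|\le|\delta_l|\,\tr(P\Sigma_{\delta_i})^{1/2}\le\eta|x_l|\,(r_l2^{1-i})^{1/2}\le\sqrt2\,\eta\,2^{(l-i)/2}|x_l|^2 .
\]
Summation gives $|x-z_0|^2\le8\eta=(\epsilon/4)^2$.

Let $D=\sum_i2^{i/2}E_i$. Then $Dz_0=T\tilde x$, where
\[
T=\sum_{k\ge0}2^{-k/2}\sum_iE_iP_{i+k},\qquad\tilde x=\sum_l2^{l/2}x_l .
\]
Each inner sum has norm at most $1$, because its terms have orthogonal domains and orthogonal ranges. Also $T$ commutes with $G$, and $\Lambda(\tilde x)\le\sqrt2$. So $\Lambda(Dz_0)\le\sqrt2/(1-2^{-1/2})<5$. Round the coordinates of $z_0$ to obtain $z$ with $|z-z_0|\le N^{-3/2}\le\epsilon/4$. Since $\|D\|\le\sqrt N$, we get $\Lambda(Dz)\le6$, which is \eqref{e:grid}.
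\end{proof}

\subsection{Correction one scale at a time}

\begin{proof}[Proof of Proposition~\ref{p:key}]
Condition on $\det Q$. Consider a flag with a grid vector $z$, and put $y=z/|z|$. By Lemma~\ref{l:net}, every unit vector is within $\epsilon$ of such a $y$. The \emph{record at level $i$} consists of $|z|$, of $r_l$ and $E_lz$ for $l\le i$, and of $W_l$ for $l\le\min(i,s-1)$. Let $\rho_i=r_1+\dots+r_i$. The number of records at level $i$ with $\rho_i=\rho$ is at most
\begin{equation}\label{e:records}
2N^4\cdot N^\rho\cdot(3N^2)^\rho\cdot e^{CK\rho}\le e^{CK(1+\rho)} .
\end{equation}

For $X\in\OO(N)$ and $0\le i<s$ define
\[
\Phi_i(X)=\E_{g,\theta_i}\,f\bigl(XgP_{V_i}y+(1-|P_{V_i}y|^2)^{1/2}\,\theta_i\bigr),
\]
where $\theta_i$ is uniform on the unit sphere of $(XV_i)^\perp$. Let $\Phi_s(X)=\E_gf(Xgy)$. Then $\Phi_0=\E f(\theta)$, and $\Phi_i(X)$ depends only on $X|_{V_i}$ and the record at level $i$. Let $\mathcal S_i(X)$ be the group of matrices in $\mathrm{SO}(N)$ that fix $XV_i$ pointwise. As $V_i$ is $G$-invariant, $\Phi_i(X)$ is the average of $\Phi_s(RX)$ over $R\in\mathcal S_i(X)$. Hence $\Phi_{i-1}(X)$ is the average of $\Phi_i(RX)$ over $R\in\mathcal S_{i-1}(X)$.

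Set $Q_0=Q$ and $Q_i=R_iQ_{i-1}$, where $R_i$ is a point nearest to $I$, in Frobenius distance, of the compact set
\[
\{R\in\mathcal S_{i-1}(Q_{i-1}):\ \Phi_i(RQ_{i-1})\le2\Phi_{i-1}(Q_{i-1})\}.
\]
By Markov's inequality this set has measure at least $1/2$ in the group. By induction it is determined by $Q|_{V_i}$ and the record at level $i$, and we choose $R_i$ as a measurable function of these data.

Fix a record at level $i$ and condition on $Q|_{V_{i-1}}$. This fixes $R_1,\dots,R_{i-1}$, so $Q_{i-1}$ is uniform on a coset of a copy of $\mathrm{SO}(N')$ with $N'\ge N/2$. The number $\|R_i-I\|_\Fr$ is the distance from $Q_{i-1}$ to the subset $\{\Phi_i\le2\Phi_{i-1}\}$ of this coset. Therefore
\[
\PP\bigl(\|R_i-I\|_\Fr>t\bigr)\le2e^{-cNt^2}.
\]
By \eqref{e:records} and a union bound, with probability at least $1-N^{-2}$ we have $\|R_i-I\|_\Fr^2\le CK(1+\rho_i)/N$ for all levels and all records.

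On this event take $\tilde Q=Q_s$. Then $\Phi_s(\tilde Q)\le2^s\Phi_0\le N\E f(\theta)$. On $V_i$ the matrix $\tilde Q$ agrees with $R_i\cdots R_1Q$. So \eqref{e:grid} and Young's convolution inequality give
\begin{align*}
\E_g|(Q-\tilde Q)gy|^2&\le C\sum_i2^{-i}\|(Q-\tilde Q)E_i\|_\Fr^2\le C\sum_i2^{-i}\Bigl(\sum_{l\le i}\|R_l-I\|_\Fr\Bigr)^2\\
&\le C\sum_l2^{-l}\|R_l-I\|_\Fr^2\le\frac{CK}{N}\sum_l2^{-l}(1+\rho_l).
\end{align*}
Finally, $\sum_l2^{-l}\rho_l\le2\sum_l2^{-l}r_l\le6$.
\end{proof}

\subsection{Concentration and coherence on all orbits}

\begin{proof}[Proof of Theorem~\ref{t:group}]
Let $\bar\varphi=\E\varphi(\theta)$ and $f=(|\varphi-\bar\varphi|-\tau)_+^2$, where $\tau=C\sqrt{\log N/N}$ is so large that $\E f(\theta)\le N^{-3}$. For the vectors $y$ of Proposition~\ref{p:key},
\begin{equation}\label{e:onnet}
\bigl(\E_g|\varphi(Qgy)-\bar\varphi|^2\bigr)^{1/2}\le\tau+N^{-1}+C\sqrt{K/N}.
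\end{equation}
Taking $\epsilon=1/N$ proves (a).

For the upper bound in (b), take $\epsilon=1/2$ and $\varphi=\|\cdot\|_\infty$, so that $\bar\varphi\le C\sqrt{\log N/N}$. The norm $x\mapsto(\E_g\|Qgx\|_\infty^2)^{1/2}$ is at most $C\sqrt{K/N}$ on a $1/2$-net of the sphere, by \eqref{e:onnet}. It is therefore at most twice this on the sphere.

For the lower bound, fix $F$ and choose $\alpha$ with $m_\alpha/d_\alpha=\kappa$. The isotypic component of $\alpha$ has dimension $m_\alpha d_\alpha$. So for some $j$, the projection of $v=F^Te_j$ onto it has squared length at least $m_\alpha d_\alpha/N$. The orbit of this projection spans a space of dimension at most $d_\alpha^2$, and hence $\|\Sigma_v\|\ge\kappa/N$. A top unit eigenvector $x$ of $\Sigma_v$ satisfies
\[
\E_g\|Fgx\|_\infty^2\ge\E_g\langle v,gx\rangle^2=x^T\Sigma_vx\ge\kappa/N .
\]
Combine this with \eqref{e:minimax}.
\end{proof}

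\section{Limitations of Haar-butterfly matrices}\label{s:limits}

\subsection{Failure of the discrete cosine transform}

Index rows and columns from $0$. For $j\ge1$, the orthogonal DCT matrix $Q_{\mathrm{DCT}}$ has entries $\sqrt{2/N}\cos(\pi j(l+\frac12)/N)$.

\begin{proposition}\label{p:dct}
There is $A\in\R^{N\times2}$ such that $\coh(Q_{\mathrm{DCT}}BA)\ge cN^{-0.101}$ for every value of the Haar-butterfly matrix $B$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Let $j$ be the integer nearest to $2N/3$ and let $\omega=\pi j/N$. Modulo $2\pi$, the angle $2^m\omega$ is within $2^m\pi/(3N)$ of $\pm2\pi/3$. Put $s_m=-\operatorname{sign}\sin(2^m\omega)$ for $0\le m<n$. Let $u$ be the common eigenvector whose entry at $l=\sum l_m2^m$ is $N^{-1/2}\prod_m(s_m\I)^{l_m}$. The sums $p_\pm=\sum_le^{\pm\I\omega l}u(l)$ factor, and
\[
|p_\pm|^2=\prod_{m<n}\bigl(1\pm|\sin2^m\omega|\bigr).
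\]
Thus $|p_-|\le1$ and $|p_+|^2\ge c(1+\sqrt3/2)^n\ge cN^{0.899}$. The range of $A=[\operatorname{Re}u,\operatorname{Im}u]$ is preserved by $B$, so
\[
\coh(Q_{\mathrm{DCT}}BA)\ge|(Q_{\mathrm{DCT}}u)_j|^2\ge\frac{(|p_+|-|p_-|)^2}{2N}.\qedhere
\]
\end{proof}

\subsection{Failure of a single butterfly for many columns}

\begin{proposition}\label{p:one}
Let $B$ be a Haar-butterfly matrix and let $2\le M=o(N)$. Then
\[
\frac NM\,\min_{F\in\OO(N)}\ \sup_{A\in\R^{N\times M}}\E\coh(FBA)\to\infty\qquad\text{as }N\to\infty .
\]
\end{proposition}

\begin{proof}
Suppose that the left side is at most $L$ along a subsequence, and let $F$ attain the minimum. Fix a large power of two $q$, and put $M'=\lfloor M/2\rfloor$. Write $B=B'\otimes B''$ with $B''$ of size $q$, and let $u_k$, $k\le N/q$, be the common eigenvectors of the $B'$. Define $v_{jk}\in\C^q$ by $v_{jk}^Tx=\sqrt N\,e_j^TF(u_k\otimes x)$. Then $N^{-1}\sum_jv_{jk}v_{jk}^*=I$ for each $k$.

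Given a set $S$ of $M'$ indices and a unit vector $x\in\C^q$, take $A$ whose range contains the real and imaginary parts of $u_k\otimes x$ for $k\in S$. If $x$ is uniformly random then so is $B''x$. Hence
\begin{equation}\label{e:star}
\E_x\max_j\frac1{M'}\sum_{k\in S}|v_{jk}^Tx|^2\le3L .
\end{equation}
In particular $\sum_{k\in S}|v_{jk}|^2\le3LqM'$ for all $j$ and $S$. So for each $j$, the vectors with $|v_{jk}|^2>3Lq$ have total squared length at most $3LqM'=o(N)$. Replace them by zero, which preserves \eqref{e:star}. For large $N$, at least half of the $k$ still satisfy $N^{-1}\sum_jv_{jk}v_{jk}^*\succeq I/2$.

The vectors are now bounded. By Chebyshev's inequality and averaging, there are rows $j_1,\dots,j_r$, with $r=r(q,L)$, such that $r^{-1}\sum_iv_{j_ik}v_{j_ik}^*\succeq I/4$ for at least a quarter of the $k$. Since $M'=o(N)$, the pigeonhole principle gives $M'$ of these $k$ whose tuples $(v_{j_ik})_{i\le r}$ are within distance $1$ of each other. If $(v_i)$ is one of these tuples, \eqref{e:star} gives $\E_x\max_i|v_i^Tx|^2\le6L+2$.

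On the other hand, the mean squared distance of the $v_i$ from any subspace of dimension at most $q/2$ is at least $q/8$. So $q/2$ of them are $\sqrt{q/8}$-separated, and Sudakov's inequality gives $\E_x\max_i|v_i^Tx|^2\ge c\log q$. This is a contradiction when $q$ is large.
\end{proof}

\subsection{The number of random bits}

\begin{proposition}\label{p:bits}
For any $\Omega_1,\dots,\Omega_L\in\OO(N)$ there is $A\in\R^{N\times2}$ with $\coh(\Omega_iA)\ge1/L$ for every $i$. Consequently, a random orthogonal matrix obeying the bound of Theorem~\ref{t:main}(a) takes at least $cN/\log N$ values.
\end{proposition}

\begin{proof}
The complex plank theorem \cite{Ball} states that for any $L$ unit vectors $v_i$ there is a unit vector $z\in\C^N$ with $|\langle v_i,z\rangle|\ge L^{-1/2}$ for all $i$. Apply it to $v_i=\Omega_i^Te_1$, and let the range of $A$ contain $\operatorname{Re}z$ and $\operatorname{Im}z$.
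\end{proof}

\section{A class of fast orthogonal matrices}\label{s:fast}

An orthogonal matrix has \emph{length} at most $L$ if it is a product of $L$ plane rotations and a signed permutation. It can then be applied in $O(L+N)$ operations. Length is subadditive under products. Every matrix in $\OO(b)$ has length at most $b^2$, and the orthogonal Walsh--Hadamard matrix $H$ of size $N=2^n$ has length at most $Nn$. This section provides a short substitute for \eqref{e:haar}.

\begin{proposition}\label{p:sub}
There is a random $F\in\OO(N)$, always of length at most $CNn^2$, such that for every $L\ge1$, every matrix $T$ and all $1\le p\le LN$,
\[
\PP\bigl(|\langle F,T\rangle|>C_L\sqrt{p/N}\,\|T\|_\Fr\bigr)\le e^{-p}.
\]
Here $C_L$ depends only on $L$.
\end{proposition}

The proof draws on familiar ideas: repeated random signs \cite{AL}, expanders combined with small inner matrices \cite{GLR}, and the use of random permutations to imitate Haar moments \cite{CBBDHX}. For low-degree moments of Kac's walk, see \cite{PSV}.

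\subsection{A fixed matrix with small submatrices}

For $V\in\OO(N)$ and $\alpha>0$ let
\[
\beta_V(\alpha)=\max\{\|V_{ST}\|:|S|,|T|\le\alpha N\}.
\]
We use the following net argument three times. Let $X$ be a random orthogonal matrix and $\mathcal G$ an event of probability at least $1/2$. Suppose that for some values $\alpha=s/N$, $s\in\{1,\dots,N\}$, and all unit vectors $x,y$,
\begin{equation}\label{e:freeze}
\PP\bigl(\{|y^TXx|>\tau(\alpha)\}\cap\mathcal G\bigr)\le200\exp(-C_1N\alpha^{9/10}),
\end{equation}
where $C_1$ is a large absolute constant. Then some outcome in $\mathcal G$ has $\beta_X(\alpha)\le2\tau(\alpha)$ for all these $\alpha$. Indeed, with $1/4$-nets on each support there are at most $(9e/\alpha)^{2s}\le\exp(CN\alpha^{9/10})$ pairs to test, and $N\alpha^{9/10}\ge s$ makes the failure probabilities summable. In particular, by concentration on the sphere, some value of a Haar matrix has $\beta(\alpha)\le C\alpha^{2/5}$ for all $\alpha$.

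Below, the letter $D$ always denotes a diagonal matrix of independent uniform signs. Different such matrices are independent.

\begin{lemma}\label{l:prune}
Let $\Gamma=D_kV_kD_{k-1}\cdots V_1D_0$ with fixed $V_j\in\OO(N)$, and let $x_0$ be a unit vector. Obtain $h_j$ from $x_j$ by erasing some entries of square at most $1/(\lambda N)$, chosen as a function of $D_0,\dots,D_{j-1}$. Let $x_{j+1}=V_{j+1}D_jh_j$. Then $\Gamma x_0=D_kh_k+\zeta$, where
\[
\PP\bigl(|\langle y,\zeta\rangle|>(k+1)t\bigr)\le2(k+1)e^{-\lambda Nt^2/2}
\]
for every $y$ with $|y|\le1$ that is independent of the signs.
\end{lemma}

\begin{proof}
We have $\langle y,\zeta\rangle=\sum_{j\le k}\langle y_j,D_j(x_j-h_j)\rangle$, where $|y_j|\le1$ and $y_j$ depends only on $y$ and $D_{j+1},\dots,D_k$. Apply Hoeffding's inequality in $D_j$ to the $j$th term.
\end{proof}

\begin{lemma}\label{l:V}
There is $V\in\OO(N)$ of length at most $CNn$ with $\beta_V(\alpha)\le C\alpha^{2/5}$ for all $\alpha$.
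\end{lemma}

\begin{proof}
We may assume that $N$ is large. Let $b$ be the power of two in $[n^{30},2n^{30})$. Suppose that $W_0\in\OO(b)$ has length at most $Lb$ and that $\beta_{W_0}(\alpha)\le C_0\alpha^{2/5}$. We construct $V$ of length at most $CN(L+n)$ with $\beta_V(\alpha)\le C\alpha^{2/5}$, where the last constant depends on $C_0$. Starting with a dense $W_0$ gives length $CNn^{30}$ in all dimensions $N=2^n$. Using such a matrix as $W_0$ gives $L\le C(\log n)^{30}\le Cn$, and the lemma follows.

Divide the coordinates into $m=N/b$ consecutive blocks. Let $W=I_m\otimes W_0$ and $\gamma=b^{-1/3}\le n^{-10}$. There is a permutation $P$ with the following property: for every union $S$ of blocks, at most $\gamma m$ blocks contain more than $(|S|/N+\gamma)b$ points of $PS$. To see this, take $P$ uniform and fix $S$ and a union $J$ of more than $\gamma m$ blocks. By Hoeffding's inequality for sampling without replacement, $|PS\cap J|>(|S|/N+\gamma)|J|$ has probability at most $e^{-2\gamma^3N}=e^{-2m}$. There are at most $4^m$ pairs $(S,J)$. Define
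\[
Y=D_3WD_2,\qquad\Gamma=Y\,P^TWP\,D_1WD_0,\qquad Z=HDH,\qquad X=\Gamma'^TZ\Gamma,
\]
where $(Y',\Gamma')$ is an independent copy of $(Y,\Gamma)$.

\emph{Step 1: very small sets.} By Hoeffding's inequality in $D_3$ and $D_3'$, the entries of $HY$, $HY'$, $H\Gamma$ and $H\Gamma'$ are at most $C\sqrt{n/N}$ with probability at least $3/4$. Apply Theorem~\ref{t:rv} to the rows of $[HY,HY']$ and of $[H\Gamma,H\Gamma']$. Markov's inequality at the dyadic values of $\alpha$ then gives an event $\mathcal G$, of probability at least $1/2$, on which
\begin{equation}\label{e:G}
\beta_X(\alpha)+\beta_{Y'^TZY}(\alpha)\le Cn^4\sqrt\alpha\qquad\text{for all }\alpha .
\end{equation}

\emph{Step 2: reduction to very small sets.} Fix $1/n\le t\le1$ and put $\nu=t^3\ge\gamma$. Then $\beta_{W_0}(3\nu)\le Ct$. Apply Lemma~\ref{l:prune} to $\Gamma$ and a unit vector $x$, with $\lambda=\nu^2$. Call an entry large if its square exceeds $1/(\lambda N)$.

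Let $h_0$ and $h_1$ keep only large entries, so that each has at most $\nu^2N$ of them. Let $S$ be the union of the blocks in which one of them has more than $\nu b$ entries. Then $|S|\le2\nu N$, and the part of $h_1$ outside $S$ has norm at most $\beta_{W_0}(\nu)\le Ct$.

Let $S'$ be the union of the blocks in which $x_2$ has squared norm above $1/(\nu m)$, so that $|S'|\le\nu N$. Let $h_2$ and $h_3$ keep all entries in $S'$, and only large entries elsewhere. Each has at most $\nu b$ entries in any block outside $S'$. So the part of $h_3$ outside $S'$ has norm at most $Ct$, and $D_3h_3$ is within $Ct$ of $Y(x_2|_{S'})$.

Now $x_2=P^TWPD_1h_1$. All but $2\gamma m$ blocks contain at most $3\nu b$ points of each of $PS$ and $PS'$. Up to an error of norm $Ct$, only the exceptional blocks contribute to $x_2|_{S'}$. Therefore
\[
\Gamma x=D_3h_3+\zeta,\qquad|D_3h_3-Yz|\le Ct,
\]
where $|z|\le1$ and $z$ has at most $2\gamma N$ nonzero entries. Decompose $\Gamma'y$ in the same way for a unit vector $y$. Then
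\[
y^TXx=\langle\Gamma'y,Z\zeta\rangle+\langle\zeta',ZD_3h_3\rangle+\langle D_3'h_3',ZD_3h_3\rangle .
\]
Lemma~\ref{l:prune} controls the first two terms. On $\mathcal G$ the third is at most $Ct+Cn^4\sqrt\gamma\le Ct$ in absolute value. Hence
\[
\PP\bigl(\{|y^TXx|>Ct\}\cap\mathcal G\bigr)\le16e^{-Nt^8/2}.
\]
This is trivially true for $t>1$ as well. So \eqref{e:freeze} holds with $\tau(\alpha)=C\alpha^{1/16}$ for $\alpha\ge n^{-16}$. For smaller $\alpha$, \eqref{e:G} gives $\beta_X(\alpha)\le C\alpha^{1/4}$. We obtain a fixed $X$ with $\beta_X(\alpha)\le C\alpha^{1/16}$ for all $\alpha$.

\emph{Step 3: improving the exponent.} Apply Lemma~\ref{l:prune} with $k=64$, all $V_j=X$, $\lambda=\alpha^{1/10}$ and $t=C\alpha^{2/5}$, erasing every entry that may be erased. Then $|h_k|\le\beta_X(\lambda)^{64}\le C\alpha^{2/5}$. Thus $D_{64}X\cdots XD_0$ satisfies \eqref{e:freeze} with $\tau(\alpha)=C\alpha^{2/5}$, and one of its values is the required $V$.
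\end{proof}

\subsection{Moments of products}

Let $\mathcal H_\ell\subset(\R^N)^{\otimes\ell}$ be the space of traceless tensors, those annihilated by the contraction of every pair of positions.

\begin{lemma}\label{l:tensor}
There is $\delta>0$ with the following property. If $1\le\ell\le\delta N$ and the unit tensors $u,v\in\mathcal H_\ell$ are fixed by all signed permutations, then the matrix of Lemma~\ref{l:V} satisfies $|\langle u,V^{\otimes\ell}v\rangle|\le2^{-\ell}$.
\end{lemma}

\begin{proof}
Regard $v$ as a function on words of length $\ell$ in $N$ letters. It is unchanged by renaming letters, and it vanishes unless the word is even, meaning that every letter occurs an even number of times. Call a letter double if it occurs exactly twice. Let $\mu_j$ be the squared norm of $v$ on words with exactly $j$ double letters.

Fix two positions and an even word $w$ on the other positions, in which the letter $i$ occurs $\nu_i$ times. Then $\sum_iv(w,i,i)=0$. The terms with $\nu_i=0$ are equal, and there are at least $N/2$ of them. By the Cauchy--Schwarz inequality,
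\[
\sum_{\nu_i=0}v(w,i,i)^2\le\frac2N\Bigl(\sum_{\nu_i>0}v(w,i,i)\Bigr)^2\le\frac{2\ell}N\sum_{\nu_i>0}\frac{v(w,i,i)^2}{\nu_i}.
\]
Sum over all pairs of positions and all $w$ with $j-1$ double letters. The left side becomes $j\mu_j$. A word on the right has $j-1$ or $j-2$ double letters, and a letter occurring $k\ge4$ times in it contributes the weight $\binom k2/(k-2)\le k$. Therefore
\[
j\mu_j\le\frac{2\ell^2}N(\mu_{j-1}+\mu_{j-2}).
\]
The tails $\bar\mu_j=\sum_{i\ge j}\mu_i$ thus satisfy $\bar\mu_j\le4\ell^2\bar\mu_{j-2}/(Nj)$ for $j\ge1$. With $J=\lceil\ell/4\rceil$ and $q=\lceil J/2\rceil\ge\ell/8$, we get
\[
\bar\mu_J\le\frac{(4\ell^2/N)^q}{q!}\le\Bigl(\frac{32e\ell}N\Bigr)^{\ell/8}.
\]

An even word with fewer than $J$ double letters uses at most $3\ell/8$ letters. So, up to an error of norm $\bar\mu_J^{1/2}$, the tensor $v$ is an orthogonal sum of tensors $v_S\in(\R^S)^{\otimes\ell}$ with $|S|\le3\ell/8$. The same holds for $u$. There are at most $(8eN/(3\ell))^{3\ell/8}$ such sets, and $|\langle u_S,V^{\otimes\ell}v_T\rangle|\le\|V_{ST}\|^\ell|u_S||v_T|$. Since $\frac25-\frac38=\frac1{40}$,
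\[
|\langle u,V^{\otimes\ell}v\rangle|\le2(32e\ell/N)^{\ell/16}+\bigl(C(\ell/N)^{1/40}\bigr)^\ell .
\]
This is at most $2^{-\ell}$ when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sub}]
Let $F=\Pi_0V\Pi_1V\cdots V\Pi_{2n}$, with independent uniform signed permutations $\Pi_i$. The operator $\E\,\Pi_i^{\otimes\ell}$ is the projection onto the tensors they fix. By Lemma~\ref{l:tensor}, $\E F^{\otimes\ell}$ has norm at most $N^{-2\ell}$ on $\mathcal H_\ell$ for $1\le\ell\le\delta N$.

Let $\psi$ be a polynomial of degree $q\le\delta N$ on $\OO(N)$, with Peter--Weyl components $\psi_\rho$. A nontrivial $\rho$ that appears occurs in some tensor power, and we take the smallest such power $\ell$, so that $1\le\ell\le q$. Contractions are equivariant, so $\rho$ occurs in $\mathcal H_\ell$. The dimensions $d_\rho$ of the representations with a given $\ell$ sum to at most $N^\ell$. With $L^2$ norms taken under Haar measure, Schur orthogonality gives $|\E\psi_\rho(F)|\le d_\rho\|\E\rho(F)\|\,\|\psi_\rho\|_{L^2}$. Hence
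\[
|\E\psi(F)|\le\sum_{\ell\ge0}N^{-\ell}\|\psi\|_{L^2}\le2\|\psi\|_{L^2}.
\]
For $\psi=\langle\cdot,T\rangle^q$ with $q$ even, \eqref{e:haar} yields $(\E\langle F,T\rangle^q)^{1/q}\le C\sqrt{q/N}\|T\|_\Fr$. Apply Markov's inequality with an even $q\le\delta N$ comparable to $\min(p,N)$. If $\delta N<2$ the proposition is trivial.
\end{proof}

\section{Fast coherence reduction}\label{s:main}

\subsection{A bound for arbitrary norms}

Coherence is a special case of the following one-sided, fast version of Theorem~\ref{t:group}(a).

\begin{theorem}\label{t:norm}
Let $F$ be the random matrix of Proposition~\ref{p:sub}. Fix a norm $\|\cdot\|_*\le|\cdot|$ on $\R^N$. With probability at least $1-1/N$, the value of $F$ is such that every invariant $B$ satisfies
\[
\sup_{|x|=1}\E_B\bigl(\|FBx\|_*-C\,\E\|\theta\|_*\bigr)_+^2\le C\,\frac{\log N}{N}.
\]
\end{theorem}

Proposition~\ref{p:sub} can control only $e^{CN}$ linear functionals of $F$, while even the coherence along one orbit involves $N^N$. We use Theorem~\ref{t:mss} to cut each orbit into pieces that need few enough. For a finite subset $\mathcal U$ of the Euclidean unit ball, write $\|y\|_{\mathcal U}=\max_{v\in\mathcal U}|\langle v,y\rangle|$.

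\begin{lemma}\label{l:finite}
If $h\ge n$ and $|\mathcal U|\le e^h$, then with probability at least $1-2N^{-2}$,
\[
\sup_{|x|=1}\sum_a\bigl(\|FB_ax\|_{\mathcal U}-C\sqrt{h/N}\bigr)_+^2\le Cn .
\]
\end{lemma}

\begin{proof}
We may assume that $N$ is large and $h\le N$. Put $\hat x_k=u_k^*x$. For the group $\{\pm B_a\}$, \eqref{e:char} gives $\Lambda(x)=\max_k|\hat x_k|$. Consider the convex sets of real vectors
\begin{align*}
\mathcal X_0&=\{x:\ |x|\le1,\ \Lambda(x)^2\le n/N\},\\
\mathcal X_S&=\{x:\ |x|\le1,\ \hat x_k=0\text{ for }k\notin S\},\qquad|S|\le N/n .
\end{align*}
Every unit vector lies in $\mathcal X_0+\mathcal X_S$ for $S=\{k:|\hat x_k|^2>n/N\}$. Both parts are real, because conjugate eigenvectors have coefficients of equal modulus. Take a $1/2$-net of each set in the norm it defines, and let $\mathcal N$ be the union of these nets. Then $|\mathcal N|\le e^{CN}$, and the unit sphere lies in $4\operatorname{conv}\mathcal N$. By convexity it suffices to prove the bound on $\mathcal N$.

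For each $x\in\mathcal N$ we divide $\{0,1\}^n$ into $n$ classes by Theorem~\ref{t:mss}. If $x$ comes from $\mathcal X_0$, apply it to the vectors $B_ax/\sqrt n$. Each class $\mathcal C$ then satisfies
\begin{equation}\label{e:flat}
\sum_{a\in\mathcal C}(B_ax)(B_ax)^T\preceq4I .
\end{equation}
If $x$ comes from $\mathcal X_S$, apply it to the vectors $N^{-1/2}(\chi_k(a))_{k\in S}$. By \eqref{e:char}, each class then satisfies
\begin{equation}\label{e:sparse}
\sum_{a\in\mathcal C}|\Delta B_ax|^2\le\frac4n\sum_a|\Delta B_ax|^2\qquad\text{for every matrix }\Delta .
\end{equation}
A \emph{piece} is a subset of a class with at most $\lceil N/h\rceil$ elements. We claim that, with the stated probability,
\begin{equation}\label{e:piece}
\sum_{a\in\mathcal P}\|FB_ax\|_{\mathcal U}^2\le C\qquad\text{for all }x\in\mathcal N\text{ and all pieces }\mathcal P\text{ for }x.
\end{equation}
This proves the lemma. Indeed, in each of the $n$ classes the $\lceil N/h\rceil$ largest terms then sum to at most $C$, and every other term is at most $Ch/N$.

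The square root of the sum in \eqref{e:piece} is at most twice the largest value of $|\langle F,T\rangle|$ over the matrices
\[
T=\sum_{a\in\mathcal P}c_a\,v_a(B_ax)^T,
\]
where $v_a\in\mathcal U$ and $(c_a)$ runs over a $1/2$-net of the Euclidean unit ball. Over all $x$ and $\mathcal P$ there are at most $e^{CN}$ such matrices. Those that come from $\mathcal X_0$ have $\|T\|_\Fr\le2$ by \eqref{e:flat}. Proposition~\ref{p:sub} with $p=CN$ and a union bound deal with them, with failure probability at most $N^{-2}$.

Let $\mathcal T$ be the set of the remaining matrices. They satisfy $\|T\|_\Fr\le|\mathcal P|^{1/2}\le\sqrt{2N/n}$. To bound the Gaussian width of $\mathcal T$, we first treat a Haar matrix $Q$. Apply Proposition~\ref{p:key} to the group $\{\pm B_a\}$ with $\epsilon=1/N$ and $f=(\|\cdot\|_{\mathcal U}-C\sqrt{h/N})_+^2$, where $C$ is so large that $\E f(\theta)\le N^{-4}$. With probability at least $1-N^{-2}$, every $x$ with $|x|\le1$ has a matrix $\tilde Q$ such that
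\[
\max_a\|\tilde QB_ax\|_{\mathcal U}\le C\sqrt{h/N},\qquad\sum_a|(Q-\tilde Q)B_ax|^2\le Cn .
\]
By \eqref{e:sparse} with $\Delta=Q-\tilde Q$, this gives $\max_{T\in\mathcal T}|\langle Q,T\rangle|\le C$. The maximum never exceeds $\sqrt N$, so its expectation is at most $C$. A standard Gaussian matrix $\Xi$, independent of $Q$, has the same law as $Q\Xi$, and $\Xi/\|\Xi\|$ is a convex combination of orthogonal matrices. Hence the Gaussian width of $\mathcal T$ is at most $C\E\|\Xi\|\le C\sqrt N$.

Take the maps $\pi_l$ of Theorem~\ref{t:mm} for $\mathcal T$. Choose $l_0$ with $n\le2^{l_0}<2n$, and $l_1>l_0$ with $\log_2|\mathcal T|\le2^{l_1}\le CN$. We may let $\pi_{l_1}$ be the identity. Apply Proposition~\ref{p:sub} with $p=2^{l_0+2}$ to the points $\pi_{l_0}T$. Apply it with $p=2^{l+2}$ to the at most $2^{2^{l+1}}$ increments $\pi_lT-\pi_{l-1}T$, for $l_0<l\le l_1$. With probability at least $1-N^{-2}$, all $T\in\mathcal T$ satisfy
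\[
|\langle F,T\rangle|\le\frac C{\sqrt N}\Bigl(\sqrt n\,\|\pi_{l_0}T\|_\Fr+\sum_{l_0<l\le l_1}2^{l/2}\|\pi_lT-\pi_{l-1}T\|_\Fr\Bigr)\le C .
\]
This completes the proof of \eqref{e:piece}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:norm}]
We may assume that $N$ is large. By invariance, $Bx$ may be replaced by $B_a(Bx)$ with $a$ uniform and independent of $B$. So it suffices to treat coin-flip butterflies.

Apply Theorem~\ref{t:mm} to the dual unit ball of $\|\cdot\|_*$. It lies in the Euclidean unit ball, and its width satisfies $w\le\sqrt N\,\E\|\theta\|_*$. Let $l_0$ be minimal with $2^{l_0}\ge\max(n,w^2)$. Let $\mathcal U_{l_0}=\mathcal T_{l_0}$, and for $l>l_0$ let $\mathcal U_l$ consist of the normalized nonzero elements of $\mathcal T_l-\mathcal T_{l-1}$. Then $\log|\mathcal U_l|\le2^{l+1}$, and summing along the chain gives
\[
\|y\|_*\le C\sup_{l\ge l_0}2^{(l_0-l)/2}\|y\|_{\mathcal U_l}.
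\]
Let $C_2$ be the constant of Lemma~\ref{l:finite}, which we may take to be at least $1$. Then
\[
\bigl(\|y\|_*-C\sqrt{2^{l_0}/N}\bigr)_+^2\le C\sum_{l\ge l_0}2^{l_0-l}\bigl(\|y\|_{\mathcal U_l}-C_2\sqrt{2^{l+1}/N}\bigr)_+^2 .
\]
For unit vectors $y$, the terms with $2^l\ge N$ vanish. Apply Lemma~\ref{l:finite} to the at most $n$ other terms, and use $\sqrt{2^{l_0}/N}\le C(\E\|\theta\|_*+\sqrt{n/N})$.
\end{proof}

\subsection{One and two butterflies}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Theorem~\ref{t:norm} for the norm $\|\cdot\|_\infty$ gives a fixed $F$ with
\begin{equation}\label{e:one}
\E\|FBx\|_\infty^2\le C\,\frac nN\,|x|^2\qquad\text{for all }x\text{ and all invariant }B.
\end{equation}
Summing over an orthonormal basis of the range of $A$ proves (a).

For (b), define the norms
\[
\|y\|_\circ=\sqrt{N/n}\,\bigl(\E\|FBy\|_\infty^{2n}\bigr)^{1/(2n)},\qquad\|y\|_*=\min_z\bigl(\|y-z\|_\circ+N^{1/4}|z|\bigr).
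\]
Then $\|y\|_*\le N^{1/4}|y|$. Since $FB\theta$ is uniform on the sphere, $\E\|\theta\|_*\le\E\|\theta\|_\circ\le C$. Theorem~\ref{t:norm}, applied to $N^{-1/4}\|\cdot\|_*$, gives a fixed $F'$ with
\[
\E\bigl(\|F'B'x\|_*-C\bigr)_+^2\le Cn/\sqrt N\qquad\text{for all unit vectors }x .
\]

Suppose first that $M\le M_0=\max(1,\lfloor n/10\rfloor)$. The unit sphere of the range of $A$ has a $1/2$-net $\mathcal N$ with $|\mathcal N|\le5^{M_0}\le5N^{1/4}$, and
\[
\coh(FBF'B'A)\le4\max_{x\in\mathcal N}\|FBF'B'x\|_\infty^2 .
\]
The variable $\Theta=\max_{x\in\mathcal N}\|F'B'x\|_*$ has $\E\Theta^2\le C+C|\mathcal N|n/\sqrt N\le C$. Condition on $B'$, and write $F'B'x=y_x+z_x$ with $\|y_x\|_\circ\le\Theta$ and $|z_x|\le N^{-1/4}\Theta$. By the definition of $\|\cdot\|_\circ$ and by \eqref{e:one},
\[
\E_B\max_{x\in\mathcal N}\|FB(y_x+z_x)\|_\infty^2\le C\,\frac nN\bigl(|\mathcal N|^{1/n}+|\mathcal N|N^{-1/2}\bigr)\Theta^2\le C\,\frac nN\,\Theta^2 .
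\]
So the expected coherence is at most $Cn/N$. For general $M$, split the range of $A$ into $\lceil M/M_0\rceil$ orthogonal subspaces of dimension at most $M_0$. Subadditivity gives the bound $C(M+n)/N$.
\end{proof}

\section{Conclusion}

When a compact group is followed by a well-chosen fixed rotation, its ability to flatten vectors is governed by the single number $\kappa(G)$, which can be read from its character. Haar-butterfly matrices have $\kappa=1$ because they commute and their trace has variance $N$. Their poor worst case with the DCT has a different cause: one of their common eigenvectors is strongly correlated with a cosine. Table~\ref{table} collects the bounds.

Three problems remain. The first is to reduce the cost in Theorem~\ref{t:main} to $O(N\log N)$. The second is to make $F$ explicit. The third is to find the best coherence that one butterfly can achieve for many columns, which lies between the bounds of Proposition~\ref{p:one} and Theorem~\ref{t:main}(a).

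\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
$\Omega$ & Randomness & Operations & $\sup_A\E\coh(\Omega A)$\\ \hline
Haar on $\OO(N)$ & $N(N-1)/2$ angles & $O(N^2)$ & $\asymp(M+\log N)/N$\\
$HD$ \cite{Tropp} & $N$ bits & $O(N\log N)$ & $\asymp(M+\log N)/N$\\
$Q_{\mathrm{DCT}}B$ & $\log_2N$ angles & $O(N\log N)$ & $\ge cN^{-0.101}$ for $M\ge2$\\
$FB$ & $\log_2N$ angles or bits & $O(N\log^2N)$ & $\le CM\log N/N$\\
$FBF'B'$ & $2\log_2N$ angles or bits & $O(N\log^2N)$ & $\asymp(M+\log N)/N$
\end{tabular}
\vspace{.1in}
\caption{\label{table}Worst-case expected coherence for $N\times M$ inputs, $N=2^n$. The fixed matrices $F$ and $F'$ are not explicit.}
\end{table}

\end{document}
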